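# Simulated Annealing with a Clock on Every Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret of noisy simulated annealing (SA) on a graph when there is no global time and each edge is cooled according to how often it has been proposed. The logarithmic schedule of this kind, suggested by Shah, minimizes the wrong energy: for every cooling constant it has linear regret on some noiseless path with four vertices. We determine the power laws that are free of this defect. They work for every cooling constant, whatever the critical depth. We then consider all rules that decide on a move from the data held at the proposed edge and its two ends. Such rules can attain regret $\mathcal O(\log n)$ if and only if the graph has no cut vertex. If it has one, the optimal regret is a fractional iterate of the logarithm. For losses in $[0,1]$ and gap $\Delta$, an explicit SA rule attains the $(\Delta+o(1))$-th iterate, and no rule improves this order for one pair of means without worsening it for another.

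## 1 Introduction

We are interested in the problem

$$\min_{a\in\mathcal A}\ \mu_a:=\mathbb E_\omega f(a,\omega),$$

where $\mathcal A$ is the vertex set of a finite connected graph and $f$ takes values in $[0,1]$. The means are unknown. In each round a learner stays at its current vertex, or *arm*, or moves to a neighbouring one. It then pulls that arm and suffers an independent sample of its loss. Let $a^*$ be the best arm, $\Delta_a=\mu_a-\mu_{a^*}$, and $T_a(n)$ the number of pulls of $a$ in $n$ rounds. The regret is

$$R_n=\sum_a\Delta_a\,\mathbb E\,T_a(n).$$

SA is attractive here because it is local. It proposes a neighbour, compares two estimates, and accepts or rejects. Its only global input is the time $t$, which sets the temperature $\gamma/\log t$. In the remark closing Section 4 of [1], Shah suggested replacing $t$ by the number of visits to the proposed edge, and conjectured that exploration would then be more adaptive.

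This suggestion raises two questions. What does SA optimize when every edge keeps its own time? And how small can the regret be when every decision is local to an edge? We answer both.

### 1.1 Related Literature and Contributions

SA originates in [2]. Hajek [3] showed that the schedule $\gamma/\log t$ converges exactly when $\gamma$ is at least the critical depth of the landscape. Connors and Kumar [4] analysed such chains by balancing orders of recurrence across cuts. Section 3 adapts their idea to a self-interacting walk, together with the tree formula of Freidlin and Wentzell [5].

Noisy SA was studied with increasingly accurate evaluations in [6, 7, 8], and with averages of past samples in [9, 10]. Shah [1] uses running averages and forced exploration, and states a regret bound $\mathcal O(n^{1-\Delta/2\gamma})$ for $\gamma$ above a multiple of the critical depth. Here $\Delta$ is the smallest positive gap. A learner that knows the graph, the time and all the estimates can achieve $\mathcal O(\log n)$ by planning [11].

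Temperatures driven by visit counts appear in reinforcement learning [12]. Cesa-Bianchi et al. [13] repair Boltzmann exploration with one learning rate per arm, but their rule consults every arm in every round. Gore and Kalyanakrishnan [14] study the limitations of local indices in the unconstrained bandit, including indices that are frozen while an arm is idle. Their question is the closest in spirit to that of Section 4. We know of no earlier analysis of SA with edge clocks.

*Contributions.* Write $\log^{[s]}$ for the $s$-th iterate of the logarithm, defined for real $s\ge0$ in Section 2.

1. We find the growth of every $T_a(n)$ for a general family of edge schedules on any connected graph (Theorem 4). It follows that the logarithmic edge schedule can settle on a suboptimal arm, for every $\gamma$.
2. Suppose that an estimated climb $h$ is accepted with probability $m^{-\theta(h)}$ when the edge clock reads $m$, where $\theta$ is continuous, $\theta(0)=0$ and $0\le\theta<1$. The regret is always sublinear if and only if $\theta(h)=1-\mathrm e^{-h/\gamma}$ for some $\gamma>0$. It is then $n^{\exp(-\Delta/\gamma)+o(1)}$, with no forced exploration and no condition on $\gamma$ (Theorem 5).
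3. Accepting with probability $(\log^{[h]}m)/m$ gives regret $\log^{[\Delta+o(1)]}n$ on every connected graph (Theorem 6). On any graph with a cut vertex this order is Pareto optimal, even among edge-local rules that have unlimited memory and are designed for that graph (Theorem 8).
4. On every graph without a cut vertex, some edge-local rule has regret $\mathcal O(\log n)$ (Theorem 11).

All results are asymptotic in $n$ for a fixed instance. We assume bounded losses, whereas [1] allows sub-Gaussian noise.

**Notation.** The main symbols are listed in the Appendix.

## 2 Problem Formulation and the Algorithm

The algorithm has the following ingredients.

- A connected simple graph $\mathcal G=(\mathcal A,\mathcal E)$ with $k\ge2$ vertices. The neighbours of $x$ form the set $\mathcal N(x)$.
- A running mean $\hat\mu_a$ at each arm, set to $0$ until the first pull.
- A clock on each edge, which counts the proposals along it in either direction.
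- A continuous *cost* $c:[0,1]^2\to[0,\infty)$ with $c(u,v)=0$ for $v\le u$.
- A *scale* $(F_s)_{s\ge0}$, as in Definition 1 below.

**Assumptions.** The losses of each arm are i.i.d. in $[0,1]$, and different arms are independent. All means lie in $(0,1)$, and $a^*$ is unique. We put $\Delta=\min_{a\ne a^*}\Delta_a$.

> **Algorithm 1: SA with edge clocks.** Start at any arm $a_1$, with all clocks at $0$. For $t=1,2,\dots$:
>
> **(a)** Pull $x=a_t$ and update $\hat\mu_x$.
>
> **(b)** Propose a uniform $y\in\mathcal N(x)$. Add one to the clock of $\{x,y\}$, and call its value $m$.
>
> **(c)** Set $a_{t+1}=y$ with probability $F_{c(\hat\mu_x,\hat\mu_y)}(m)/m$. Otherwise set $a_{t+1}=x$.

To define fractional iterates we use the generalized logarithm of Clenshaw and Olver [15], shifted by one:

$$\psi(x)=\log x\quad(1\le x\le \mathrm e),\qquad \psi(x)=1+\psi(\log x)\quad(x\ge \mathrm e).$$

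This is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Put $\log^{[s]}x=\psi^{-1}\big((\psi(x)-s)^+\big)$. Thus $\log^{[1]}x=\log x$ for $x\ge \mathrm e$, and applying $\log^{[1/2]}$ twice gives $\log^{[1]}$.

**Definition 1** (*Scales*). The *power scale* is $F_s(x)=x^{\exp(-s)}$, with *range* $\rho=\infty$. The *iterated scale* is $F_s=\log^{[s]}$, with range $\rho=1$. Both act on $[1,\infty)$.

We have $x\psi'(x)=1$ on $[1,\mathrm e]$ and $x\psi'(x)=\psi'(\log x)$ afterwards. By induction over the intervals $[1,\mathrm e],[\mathrm e,\mathrm e^{\mathrm e}],\dots$, the function $x\psi'(x)$ is continuous and nonincreasing. In particular $\psi'(x)\le1/x$, so $\psi(x)\le\log x$, and for fixed $C>0$,

$$\psi(x^C)-\psi(x)=\psi(\log\log x+\log C)-\psi(\log\log x)\longrightarrow0\qquad(x\to\infty).\tag{1}$$

Consequently, for $0<s<1$ and any $C,\varepsilon>0$, we eventually have $(\log n)^C<\log^{[s]}n<\exp((\log n)^\varepsilon)$.

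### 2.1 A heuristic view of edge clocks

Consider noiseless losses on a tree, and an edge that climbs by $h$ from $x$ to $y$. Suppose its $m$-th proposal is accepted with probability $\Phi_h(m)/m$ when it points uphill. There are then roughly $\Phi_h(T_x)$ upward crossings and roughly $T_y$ downward crossings. These numbers differ by at most one, so $T_y\approx\Phi_h(T_x)$.

Along a path, therefore, these maps compose. For two routes of equal total height to be treated equally, we need $\Phi_h\circ\Phi_{h'}=\Phi_{h+h'}$. This is why the scales are semigroups. The proofs below do not rely on this heuristic.

### 2.2 Failure of the logarithmic edge schedule

We read the visits to an edge in [1] as proposals, and omit the forced exploration term, which uses global time. The acceptance probability is then $m^{-h/\gamma}$, where $h=(\hat\mu_y-\hat\mu_x)^+$. The corresponding maps $m\mapsto m^{1-h/\gamma}$ do not compose additively in $h$.

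Fix any $\gamma>0$. Put $h=\min(1,\gamma)/4$ and take $0<\delta<h^2/\gamma$. On the path $1-2-3-4$, use the deterministic losses

$$\mu=(h,\ 2h,\ 3h,\ h+\delta).\tag{2}$$

The critical depth is $2h-\delta<\gamma$, so classical SA converges to arm 1. With edge clocks, the heuristic gives

$$T_1^{(1-h/\gamma)^2}\approx T_3\approx T_4^{\,1-(2h-\delta)/\gamma}.$$

The exponent on the left is the larger one, so $T_4\gg T_1$. Theorem 5 confirms that $R_n/n\to\delta$.

## 3 Noisy Simulated Annealing with Edge Clocks

### 3.1 Scales and Virtual Energy

**Lemma 1.** *Both scales have the following properties.*

*(a) $F_0$ is the identity and $F_r\circ F_s=F_{r+s}$. The value $F_s(x)$ is nondecreasing in $x$, and is continuous and nonincreasing in $s$ with limit $1$. The ratio $F_s(x)/x$ is nonincreasing in $x$.*

*(b) Fix $s<\rho$ and $\eta>0$. For all large $n$ and all $r\in[0,s]$,*

$$F_r(n)\ge(\log n)^3F_{r+\eta}(n)\ge(\log n)^3.$$

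*Proof.* All claims are immediate for the power scale. For the iterated scale, only the last claim of (a) and part (b) need an argument.

Since $x\psi'(x)$ is nonincreasing, $g=\log\psi^{-1}$ is convex and increasing. Hence $g(y)-g((y-s)^+)$ is nondecreasing in $y$. At $y=\psi(x)$ this quantity equals $\log(x/F_s(x))$, which proves (a).

For (b), put $y=F_r(n)$. For large $n$, (1) gives $y\ge F_s(n)\ge(\log n)^6$ and $F_\eta(y)\le\sqrt y$. ∎

**Definition 2** (*Virtual energy*). Give the directed edge $(x,y)$ the cost $c_{xy}=c(\mu_x,\mu_y)$. Let $V(a)$ be the least total cost of a spanning tree directed towards $a$. Put $W(a)=V(a)-\min V$.

The next lemma is standard (see [4, 5]). We include its short proof.

**Lemma 2.** *For every nonempty proper subset $S\subset\mathcal A$,*

$$\min\,[W(x)+c_{xy}]=\min\,[W(y)+c_{yx}],\tag{3}$$

*where both minima run over the edges with $x\in S$ and $y\notin S$. Moreover:*

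*(a) $W(x)\le W(y)+c_{yx}$ for all neighbours $x,y$;*

*(b) on a tree, $W(y)-W(x)=c_{xy}-c_{yx}$ for all neighbours $x,y$;*

*(c) if $c(u,v)=(\varphi(v)-\varphi(u))^+$ with $\varphi$ increasing, then $W(a)=\varphi(\mu_a)-\varphi(\mu_{a^*})$.*

*Proof.* Consider the Markov process on $\mathcal G$ with rates $\varepsilon^{c_{xy}}$. By the tree formula [5, Ch. 6, Lemma 3.1], its stationary mass at $a$ is proportional to the sum, over spanning trees directed towards $a$, of the product of their rates. As $\varepsilon\to0$, this mass is $\Theta(\varepsilon^{W(a)})$. Equating the stationary flows into and out of $S$ gives (3).

For (a), take $S=\{x\}$. For (b), use the cut consisting of the single edge $\{x,y\}$. In (c) the process is reversible with respect to $\varepsilon^{\varphi(\mu_a)}$. ∎

### 3.2 Noise Bounds

Fix $n$ and put $b=\lceil(\log n)^2\rceil$. For an ordered pair $(x,y)$ of neighbours, consider the rounds $t\le n$ with $a_t=x$ and $T_x(t)\ge b$. Let $J^-_{xy}$ consist of those with $T_y(t)<b$, and $J^+_{xy}$ of the others. Let $C^\pm_{xy}$ count the moves from $x$ to $y$ made in these two sets of rounds. Finally, let $p_t^{xy}$ be the acceptance probability that applies if $y$ is proposed from $x$ in round $t$.

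**Lemma 3.** *Fix $\varepsilon>0$. For large $n$, the following hold together with probability at least $1-n^{-2}$. First, $|\hat\mu_a(t)-\mu_a|\le\varepsilon$ whenever $t\le n$ and $T_a(t)\ge b$. Second, for all ordered pairs of neighbours,*

$$C^\pm_{xy}\ge\frac1{2k}\sum_{t\in J^\pm_{xy}}p_t^{xy}-b,\qquad C^+_{xy}\le2\sum_{t\in J^+_{xy}:\ y\text{ proposed}}p_t^{xy}+b.\tag{4}$$

*Proof.* By Hoeffding's inequality, the first statement fails with probability at most $2kn\,\mathrm e^{-2\varepsilon^2b}$.

Let $\xi_t$ be adapted indicators with conditional means $q_t$. The conditional means of $\mathrm e^{\xi_t-2q_t}$ and $\mathrm e^{q_t/2-\xi_t}$ are at most one. By Markov's inequality, each of the bounds

$$\sum\xi_t\le2\sum q_t+b,\qquad \sum\xi_t\ge\tfrac12\sum q_t-b$$

fails with probability at most $\mathrm e^{-b}$. Apply this to the indicators of the moves being counted. Condition before the proposal for the lower bounds, and after it for the upper bound. The total failure probability is at most $2kn\,\mathrm e^{-2\varepsilon^2b}+3k^2\mathrm e^{-b}$, which is below $n^{-2}$ for large $n$. ∎

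### 3.3 Regret Bound

Put $\bar c_x=\max_vc(\mu_x,v)$ and $H=\max_x[W(x)+\bar c_x]$. The condition $H<\rho$ below ensures that even a badly overestimated arm is sampled often enough for its estimate to be corrected. It is automatic for the power scale.

**Theorem 4.** *Suppose $H<\rho$, and fix $\delta>0$. For large $n$, with probability at least $1-n^{-2}$, Algorithm 1 satisfies*

$$F_{W(a)+\delta}(n)\le T_a(n)\le F_{(W(a)-\delta)^+}(n)\qquad\text{for all }a\in\mathcal A.$$

*Proof.* Choose $\eta>0$ with $3k\eta\le\delta$ and $H+(3k+1)\eta<\rho$. Choose $\varepsilon>0$ so that distinct means differ by more than $2\varepsilon$, and so that moving each argument of $c$ by at most $\varepsilon$ changes $c$ by at most $\eta$. We work on the event of Lemma 3 and abbreviate $T_x=T_x(n)$.

Define $s_x\ge0$ and $d_x$ by

$$F_{s_x}(n)=\max(T_x,b),\qquad d_x=s_x-W(x).$$

By Lemma 1(b),

$$d_x\le3k\eta\quad\Longrightarrow\quad T_x=F_{s_x}(n)\ge2b.\tag{5}$$

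Some arm has $T_x\ge n/k>F_\eta(n)$, so $\min_xd_x\le\eta$. Some arm has $W(x)=0$, so $\max_xd_x\ge0$. Sort the numbers $d_x$ increasingly. If no two consecutive ones differ by more than $3\eta$, then $|d_x|\le3k\eta$ for every $x$, and the theorem follows from (5).

Otherwise, let $S$ be the set of arms before the first such gap, and put $d=\max_{x\in S}d_x$. Then

$$d\le3k\eta,\qquad d_y>d+3\eta\quad\text{for all }y\notin S.$$

Let $\Gamma$ be the common value in (3), and put $r=d+\Gamma$. We show that the walk leaves $S$ far more often than it enters $S$, which is impossible.

**Moves out of $S$.** Take an edge with $x\in S$, $y\notin S$ and $W(x)+c_{xy}=\Gamma$. Then

$$0\le s_x+c_{xy}\le r\le H+3k\eta.$$

By (5), $|J^-_{xy}|+|J^+_{xy}|\ge T_x-b\ge T_x/2$. The clock used by this edge in round $t$ is at most $T_x(t)+T_y(t)$.

Suppose that one of the sets $J^\pm_{xy}$ has at least $T_x/4$ elements, and that $p_t^{xy}\ge F_z(2T_x)/(2T_x)$ throughout it for some $z\ge0$. Then (4) and Lemma 1(a) give, for that set,

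$$C^\pm_{xy}\ge\frac{F_z(T_x)}{16k}-b=\frac{F_{s_x+z}(n)}{16k}-b.\tag{6}$$

On $J^-_{xy}$ the clock is at most $T_x+b\le2T_x$, and the cost is at most $z=\bar c_x+\eta$. Also $s_x+z\le H+(3k+1)\eta<\rho$. If $|J^-_{xy}|\ge T_x/4$, then (6) and Lemma 1(b) give $C^-_{xy}\ge(\log n)^3/(16k)-b>b$. But each move counted by $C^-_{xy}$ increases $T_y$ from a value below $b$, so $C^-_{xy}\le b$. Hence $|J^+_{xy}|\ge T_x/4$.

On $J^+_{xy}$ both estimates are accurate, and there are two cases.

- If $\mu_y<\mu_x$, then $p_t^{xy}=1$.
- If $\mu_y\ge\mu_x$, then $c_{yx}=0$, so $W(x)\le W(y)$ by Lemma 2(a). Since $d_y>d_x$, we get $s_y>s_x$ and $T_y\le T_x$. The clock is therefore at most $2T_x$, and the cost is at most $c_{xy}+\eta$.

In both cases (6) applies with $z=c_{xy}+\eta$. The number of moves out of $S$ is thus at least

$$F_{r+\eta}(n)/(16k)-b.\tag{7}$$

**Moves into $S$.** Now let $\{x,y\}$ be any edge with $x\in S$ and $y\notin S$. At most $2b$ moves from $y$ to $x$ occur while either arm has fewer than $b$ pulls. On $J^+_{yx}$ the cost is at least $z=(c_{yx}-\eta)^+$, and the $j$-th proposal from $y$ to $x$ finds the clock at $j$ or more. By (4) and Lemma 1(a),

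$$C^+_{yx}\le b+2\sum_{j\le T_y}\frac{F_z(j)}j\le b+2(1+\log n)F_{s_y+z}(n).$$

By (3), $s_y+z\ge d_y+\Gamma-\eta\ge r+2\eta$. The number of moves into $S$ is thus at most

$$k^2\big(3b+2(1+\log n)F_{r+2\eta}(n)\big).\tag{8}$$

The numbers of moves out of and into $S$ differ by at most one. So (7) and (8) give $F_{r+\eta}(n)\le C(\log n)^2F_{r+2\eta}(n)$, with $C$ depending only on $k$. For large $n$ this contradicts Lemma 1(b). ∎

We first apply the theorem to power laws.

**Theorem 5.** *Let $\theta:[0,1]\to[0,1)$ be continuous with $\theta(0)=0$. Accept moves with probability $m^{-\theta(h)}$, where $h=(\hat\mu_y-\hat\mu_x)^+$.*

*(a) If $\theta(h)=1-\mathrm e^{-h/\gamma}$ for some $\gamma>0$, then on every graph and instance*

$$T_a(n)=n^{\exp(-\Delta_a/\gamma)+o(1)}\ \text{ almost surely},\qquad R_n=n^{\exp(-\Delta/\gamma)+o(1)}.$$

*(b) Every other $\theta$ has linear regret on some noiseless path with four vertices.*

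*Furthermore, for every $\gamma>0$ the rule $m^{-h/\gamma}$ has $R_n/n\to\delta$ on the instance (2).*

*Proof.* The rule is Algorithm 1 with the power scale and $c(u,v)=\chi((v-u)^+)$, where $\chi=-\log(1-\theta)$.

In (a), $\chi(h)=h/\gamma$, so $W(a)=\Delta_a/\gamma$ by Lemma 2(c). Theorem 4 and the Borel–Cantelli lemma give the first formula. The second follows because the exceptional event contributes at most $1/n$ to the regret.

For (b), Theorem 4 shows that the regret is linear whenever $W(a^*)>0$. Suppose this never happens on a noiseless path with four vertices. Take $h,h'>0$ with $h+h'<1$, and the means $(u,u+h,u+h+h',u+\delta)$, where $u>0$ is small and $0<|\delta|<\min(u,h)$. By Lemma 2(b),

$$W(4)-W(1)=\chi(h)+\chi(h')-\chi(h+h'-\delta).\tag{9}$$

This must be nonnegative for $\delta>0$ and nonpositive for $\delta<0$. Letting $\delta\to0$ shows that $\chi$ is additive. Being continuous, it is linear. A positive slope is case (a). Slope zero gives a simple random walk, which has linear regret.

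Finally, on the instance (2) no estimated climb exceeds $2h$. We may therefore take $\theta(x)=\min(x,2h)/\gamma\le1/2$. By (9),

$$W(4)-W(1)=\log\frac{1-(2h-\delta)/\gamma}{(1-h/\gamma)^2}<0.$$

Also $W(1)<W(2)<W(3)$. So $W$ is positive on arms 1, 2 and 3, and these receive $o(n)$ pulls in expectation. ∎

The iterated scale does better than every power of $n$.

**Theorem 6.** *Let $\varphi$ be an increasing bijection of $[0,1]$. Run Algorithm 1 with the iterated scale and $c(u,v)=(\varphi(v)-\varphi(u))^+$. On every graph and instance,*

$$\psi(n)-\psi(R_n)\longrightarrow\varphi(\mu_{a^*}+\Delta)-\varphi(\mu_{a^*}).$$

*In particular, accepting an estimated climb $h$ with probability $(\log^{[h]}m)/m$ gives $R_n=\log^{[\Delta+o(1)]}n$.*

*Proof.* By Lemma 2(c), $W(a)=\varphi(\mu_a)-\varphi(\mu_{a^*})$. Also $\bar c_a=1-\varphi(\mu_a)$, so $H=1-\varphi(\mu_{a^*})<1$. Put $s=\min_{a\ne a^*}W(a)$. For $0<\delta<s$ and large $n$, Theorem 4 gives

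$$\tfrac\Delta2\log^{[s+\delta]}n\le R_n\le k\log^{[s-\delta]}n+1.$$

By (1), the constants change $\psi$ by $o(1)$. Let $\delta\to0$. ∎

## 4 Graphs with a Cut Vertex

We now show that the rate in Theorem 6 is forced by locality. A *cut vertex* is a vertex whose removal disconnects the graph. The smallest example is the middle of a path with three vertices.

**Definition 3** (*Pairwise policy*). The learner starts at a fixed arm and proposes a uniform neighbour after each pull. Every edge has a private memory and a private random seed, and acts only when it is proposed. It then sees the direction of the proposal and the complete lists of losses observed at its two ends. It updates its memory, and accepts or rejects. The rules are arbitrary measurable functions, which may depend on the edge and on $\mathcal G$.

Algorithm 1 is pairwise. So are its variants that count crossings or pulls in place of proposals, or that use other estimators.

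**Definition 4** (*Order and profile*). The *order* of a policy on an instance is

$$\liminf_{n\to\infty}\big[\psi(n)-\psi(\max(R_n,1))\big].$$

For $0<u<v<1$, the *profile* $\sigma(u,v)$ is the infimum of the order over Bernoulli instances whose two smallest means are $u$ and $v$. A policy is *consistent* if $R_n=o(n^\varepsilon)$ for every $\varepsilon>0$ on every Bernoulli instance.

A larger order means a smaller regret: if the order exceeds $s$, then $R_n\le\log^{[s]}n$ eventually. Polylogarithmic regret has order at least $1$. The policy of Theorem 6 is consistent and has $\sigma(u,v)=\varphi(v)-\varphi(u)$.

We first convert bounds on expectations into statements about sample paths. Part (a) below is the change of measure of Lai and Robbins [16].

**Lemma 7.** *Run a consistent policy on a Bernoulli instance, and let $s^*$ be its order there. Almost surely, for every $a\ne a^*$:*

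*(a) $\liminf_n T_a(n)/\log n>0$;*

*(b) $\liminf_n\,[\psi(T_{a^*}(n))-\psi(T_a(n))]\ge s^*$.*

*Proof.* (a) Form a second instance by changing $\mu_a$ to $\mu_{a^*}/2$, and mark its quantities with a prime. The likelihood ratio of one observation of $a$ is at most $\mathrm e^C$ for some $C>0$. Let $E_n$ be the event $\{T_a(n)\le(\log n)/(4C)\}$. On $E_n$, at least $n/2$ pulls are suboptimal in the second instance when $n$ is large. By consistency,

$$\mathbb P(E_n)\le n^{1/4}\,\mathbb P'(E_n)\le n^{1/4}\,\frac{2R'_n}{n\Delta'}=\mathcal O(n^{-1/2}).$$

Apply Borel–Cantelli along $n=2^j$, and use the monotonicity of $T_a$.

(b) Let $N(n)=n-T_{a^*}(n)$. This is nondecreasing, and $\mathbb EN(n)\le R_n/\Delta$. Markov's inequality and Borel–Cantelli give $N(2^j)\le2^{j/2}$ eventually. Hence $T_{a^*}(n)/n\to1$, and $\psi(n)-\psi(T_{a^*}(n))\to0$. This settles the case $s^*=0$.

Otherwise fix $0<s<s^*$ and $\delta>0$. Put $n_j=\lceil\psi^{-1}(j\delta)\rceil$ and $y_j=\log^{[s]}n_j$. For large $j$ we have $R_{n_j}\le y_j$ and $y_j\ge \mathrm e^{j\delta-s}$. So the probabilities

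$$\mathbb P\big(N(n_j)>y_j^2\big)\le\frac1{\Delta y_j}$$

are summable. Almost surely, for large $j$ and $n_{j-1}<n\le n_j$, (1) then gives

$$\psi(T_a(n))\le\psi(y_j^2)=\psi(n_j)-s+o(1)\le\psi(n)-s+\delta+o(1).$$

Let $s\uparrow s^*$ and $\delta\downarrow0$ along sequences. ∎

**Theorem 8.** *Suppose $\mathcal G$ has a cut vertex. For every consistent pairwise policy and all $0<u_0<u_1<\dots<u_\ell<1$,*

$$\sum_{i=1}^{\ell}\sigma(u_{i-1},u_i)\le1.\tag{10}$$

*Proof.* Since $\sigma\ge0$, we may append a point and assume that $\ell$ is odd. Let $x_0$ be a cut vertex. Split the other vertices into two nonempty *sides* with no edge between them, and mark one arm in each side. Every edge has an end in exactly one side, and we assign it to that side.

Fix $z\in(u_\ell,1)$. For indices $i,j$ of opposite parity, define the Bernoulli instance $\nu_{ij}$ as follows. The marked arms have means $u_i$ and $u_j$, with the even index on the first side. All other arms, including $x_0$, have mean $z$.

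**Coupling.** We realize all these instances on one probability space. Give each arm $a$ independent uniform variables $U_{a,1},U_{a,2},\dots$, and let its $m$-th loss be $\mathbb I\{U_{a,m}\le\mu_a\}$. Give it also a sequence of independent uniform neighbours, the $m$-th of which is proposed after its $m$-th pull. Use the same edge seeds in all instances.

For each $i$, define an auxiliary run on the side determined by the parity of $i$, with mean $u_i$ at the marked arm. In this run, every proposal from $x_0$ into the other side is rejected. If the initial arm lies in the other side, the run starts at $x_0$. Let $Z_i(r)$ be the number of pulls of the marked arm before the $r$-th pull of $x_0$.

By Lemma 7(a), the true run on $\nu_{ij}$ almost surely pulls $x_0$ infinitely often. Let $n_r$ be the round of its $r$-th pull. We claim that

$$\text{at round }n_r\text{, the two marked arms have been pulled }Z_i(r)\text{ and }Z_j(r)\text{ times.}\tag{11}$$

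Indeed, between rounds $n_r$ and $n_{r+1}$, only the side containing the $r$-th proposal of $x_0$ is active. Its edges see only their own memories and seeds, the losses in that side, and the first $r$ losses of $x_0$. The other side does not change. By induction on $r$, the loss lists and edge memories of each side agree with those of its auxiliary run at the $r$-th pull of $x_0$. This proves (11).

**Telescoping.** Apply Lemma 7(b) and (11) to $\nu_{i-1,i}$. Almost surely,

$$\liminf_r\,[\psi(Z_{i-1}(r))-\psi(Z_i(r))]\ge\sigma(u_{i-1},u_i).$$

The same variables $Z_i(r)$ occur in consecutive inequalities. Summing them gives

$$\liminf_r\,[\psi(Z_0(r))-\psi(Z_\ell(r))]\ge\sum_{i=1}^\ell\sigma(u_{i-1},u_i).\tag{12}$$

Now use the instance $\nu_{0\ell}$. By (11) and Lemma 7(a), we have $Z_0(r)\le n_r$ and, eventually, $Z_\ell(r)\ge\alpha\log n_r$ for some $\alpha>0$. Since $\psi(n)-\psi(\alpha\log n)\to1$, the left side of (12) is at most $1$. ∎

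**Corollary 9.** *Suppose $\mathcal G$ has a cut vertex.*

*(a) For every pairwise policy and every $s>0$, some Bernoulli instance has $R_n>\log^{[s]}n$ for infinitely many $n$. In particular, no pairwise policy has polylogarithmic regret on all instances.*

*(b) Let $\varphi$ be as in Theorem 6. If a pairwise policy has $\sigma(u,v)\ge\varphi(v)-\varphi(u)$ for all $u<v$, then equality holds for all $u<v$.*

*Proof.* A policy violating (a) is consistent and has $\sigma\ge s$ everywhere. This contradicts (10) for $\ell>1/s$.

The policy in (b) has positive order on every Bernoulli instance, so it is consistent. Apply (10) to the points $\varepsilon<u<v<1-\varepsilon$ to get

$$\sigma(u,v)\le\varphi(v)-\varphi(u)+\varphi(\varepsilon)+1-\varphi(1-\varepsilon),$$

and let $\varepsilon\to0$. ∎

Thus each policy of Theorem 6 has a Pareto optimal profile. Since $\psi$ grows extremely slowly, this result describes the limits of locality and says little about practical horizons.

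## 5 Graphs without a Cut Vertex

The proof of Theorem 8 rests on the fact that neither side of a cut vertex can signal to the other. Without a cut vertex, signalling is possible: an edge can choose the value of $T_x$ modulo a constant at which it takes the walk away from $x$, and an adjacent edge can later read that value. A similar role for connectivity is known in networks where the contents of messages are lost [17].

We use this channel to run a simple synchronizer in the style of Awerbuch [18]. The resulting policy is designed for the given graph, and its purpose is to show that the hypothesis of Theorem 8 is exactly the right one. For $k=2$ the only edge sees all the data and can run UCB [19]. We therefore assume that $k\ge3$ and that $\mathcal G$ has no cut vertex.

**Words and messages.** Let $D=|\mathcal E|$. Two edges are *adjacent* if they share a vertex, and $\operatorname{dist}$ denotes the resulting distance, which is less than $D$. Assign to each arm $a$ an incident edge $e_a$, its *owner*. Using its seed, the owner rounds the $j$-th loss of $a$ to a Bernoulli variable $B_{a,j}$ with mean $\mu_a$. Put $B_{a,j}=0$ for $j\le0$, and define

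$$w_e(i)=\big(B_{a,\,i-\operatorname{dist}(e,e_a)}\big)_{a\in\mathcal A}.$$

The word $w_e(i+1)$ is determined by the words $w_{e'}(i)$ of the adjacent edges and the bits $B_{a,i+1}$ of the arms that $e$ owns.

Each edge has a *level*, initially $0$, and stores its words up to that level. Its *message* at level $i$ is $(e,\ i\bmod3,\ w_e(i-1),\ w_e(i))$. Identify the finitely many possible messages with the residues modulo some $M=M(\mathcal G)$.

**Closing an edge.** An edge at level $\ell+D$, with $\ell\ge1$, knows the first $\ell$ bits of every arm. Among the $k$ averages of these bits, let $\lambda_\ell$ be an arm with the smallest average, and let $h_\ell$ be the difference between the two smallest averages. The edge is *closed* at its end $x$ if $h_\ell>0$ and

$$x=\lambda_\ell,\qquad T_x\le\exp(\ell h_\ell^2/100),\qquad T_x-2^{\lfloor\log_2T_x\rfloor}>L/h_\ell^2.\tag{13}$$

The constant $L=L(\mathcal G)$ is fixed below. Edges of level at most $D$ are never closed.

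> **Algorithm 2: the rule of an edge $e$ at level $i$, proposed from $x$ to $y$.**
>
> **(a)** If $T_y>0$, read $T_y\bmod M$ as a message. Store it unless it comes from $e$ itself.
>
> **(b)** Advance to level $i+1$ if a message of level at least $i$ has been read from every adjacent edge, and every arm owned by $e$ has been pulled at least $i+1$ times.
>
> **(c)** Accept if and only if $e$ is not closed at $x$ and $T_x\bmod M$ is its current message.

By (c), the residue read in (a) is the message of the edge through which the walk last left $y$. By (b), the levels of adjacent edges differ by at most one. Messages from a given adjacent edge are all read at one vertex, so they are never read out of order. A message read at level $i$ therefore has level $i-1$, $i$ or $i+1$, and its residue modulo 3 identifies that level. In the last two cases it contains the word needed for advancing. So Algorithm 2 is a well-defined pairwise policy.

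Let $I$ be the smallest level of any edge. Call a round *stalled* if the proposed edge is closed at the current arm.

**Lemma 10.** *There is a constant $K$, depending on $\mathcal G$ but not on $L$, with the following property. Conditionally on all losses, all seeds and the past proposals, with probability at least $\kappa=k^{-K}$, either one of the next $K$ rounds is stalled, or $I$ increases and every arm is pulled during these rounds.*

*Proof.* It suffices to describe a choice of boundedly many proposals that does this. We may assume that no round stalls.

Suppose one edge is proposed repeatedly from $x$. Its level changes at most twice, because the adjacent levels are frozen. Each rejection increases $T_x$ by one, so the edge accepts within $3M$ rounds. We can thus steer the walk along any route, using at most $3M$ rounds per step.

Take in turn each ordered pair $(e',e)$ of adjacent edges, with common vertex $y$. Go to $y$ and leave through $e'$. Travel to the other end of $e$ without visiting $y$, which is possible because $y$ is not a cut vertex. Then cross $e$. In doing so, $e$ reads a message of $e'$ whose level is at least the initial value $I_0$ of $I$.

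Next pull every arm once more. The number of pulls of an arm is always at least the level of its owner, so it is now at least $I_0+1$. Finally cross every edge. Each edge still at level $I_0$ advances. ∎

We set $L=10^4K/\kappa$.

**Theorem 11.** *If $\mathcal G$ has no cut vertex and $k\ge3$, Algorithm 2 has $R_n=\mathcal O(\log n)$ on every instance. Consequently, a connected graph admits a pairwise policy with logarithmic regret on all instances if and only if it has no cut vertex.*

*Proof.* The second statement follows from the first, the case $k=2$, and Corollary 9(a). We prove the first in three steps. Constants $C$ may depend on the instance.

**Step 1: the initial phase.** Let $\varepsilon_\ell$ be the largest error among the $k$ averages of the first $\ell$ bits, so that $|h_\ell-\Delta|\le2\varepsilon_\ell$. Call $\ell$ *bad* if $\varepsilon_\ell>\Delta/4$. If $\ell$ is not bad, then $\lambda_\ell=a^*$ and $\Delta/2\le h_\ell\le3\Delta/2$.

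Let $\ell_0$ be the last bad index, and let $\Lambda$ be the supremum of $\ell\varepsilon_\ell^2$ over bad indices. Both are $0$ if no index is bad. Hoeffding's inequality gives $\mathbb P(\ell\varepsilon_\ell^2>y)\le2k\mathrm e^{-2y}$. Hence $\ell_0<\infty$ almost surely, and

$$\mathbb E\,\mathrm e^\Lambda\le1+\sum_{\ell\ge1}4k\,\mathrm e^{-\ell\Delta^2/16}<\infty.$$

We have $\ell_0\Delta^2\le16\Lambda$, and $h_\ell\le6\varepsilon_\ell$ for bad $\ell$. It follows that $\ell h_\ell^2\le36\Lambda+3D$ for every $\ell\le\ell_0+D$.

Let $\tau$ be the round in which $I$ reaches $\ell_0+D+1$. Given the losses and seeds, this is a stopping time. Until then all levels are at most $\ell_0+2D$. By the second condition in (13), at most $k\exp((36\Lambda+3D)/100)$ rounds stall up to $\tau$.

The total number of stalls and increases of $I$ up to $\tau$ is therefore at most $C\mathrm e^{\Lambda/2}$. By Lemma 10, given the losses and seeds, $\tau/K$ is stochastically dominated by a sum of at most $C\mathrm e^{\Lambda/2}+1$ independent geometric variables with parameter $\kappa$. Hence

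$$\mathbb E\tau^2\le C\,\mathbb E\,\mathrm e^\Lambda<\infty.\tag{14}$$

After $\tau$, no edge uses a bad index, so edges can be closed only at $a^*$.

**Step 2: the levels keep up.** Call a round after $\tau$ *late* if it pulls $a^*$ and

$$T_{a^*}>\exp\big((I-D)\Delta^2/400\big),$$

with $I$ taken before that round's proposal. We show that the expected number of late rounds is finite.

Put $q=\lfloor4L/(9K\Delta^2)\rfloor$, so that $\kappa q\ge4000/\Delta^2$. Take $j$ large and suppose $\tau<2^j$. For $j\le i<2j$, consider the $qK$ rounds beginning with the $2^i$-th pull of $a^*$. That pull occurs almost surely, by Lemma 10. In these rounds the third condition of (13) fails at $a^*$, so none of them stalls. The $j$ stretches are disjoint and end before the $4^j$-th pull of $a^*$.

Together they contain $jq$ blocks of $K$ rounds. Each block increases $I$ with conditional probability at least $\kappa$. By Chernoff's bound, $I\ge2000j/\Delta^2$ at their end, except with probability at most $\mathrm e^{-500j}$. In that case no round with $4^j\le T_{a^*}<4^{j+1}$ is late, since $5j-D/400\ge(j+1)\log4$ for large $j$. The expected number of late rounds is thus at most

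$$C+\sum_j4^{j+1}\big(\mathbb P(\tau\ge2^j)+\mathrm e^{-500j}\big),$$

which is finite by (14).

**Step 3: excursions.** Consider a round after $\tau$ that pulls $a^*$ and is not late. Every edge at $a^*$ satisfies the first two conditions of (13). So the walk can leave only if

$$T_{a^*}-2^{\lfloor\log_2T_{a^*}\rfloor}\le4L/\Delta^2.$$

At most $(1+4L/\Delta^2)(1+\log_2n)$ values of $T_{a^*}\le n$ satisfy this. With Step 2, the expected number of departures from $a^*$ between $\tau$ and $n$ is $\mathcal O(\log n)$.

After $\tau$, no round away from $a^*$ stalls. By Lemma 10, each excursion from $a^*$ then lasts at most $K/\kappa$ rounds in conditional expectation. The same holds for the remainder of an excursion in progress at $\tau$. Therefore

$$R_n\le\mathbb E\tau+\frac K\kappa\Big(1+\frac{4L}{\Delta^2}\Big)\log_2n+\mathcal O(1)=\mathcal O(\log n).\qquad∎$$

## Appendix. List of Notations

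| Notation | Description |
|---|---|
| $\mathcal G=(\mathcal A,\mathcal E)$, $k$ | Graph of arms and number of arms |
| $\mu_a$, $\hat\mu_a$ | Mean loss and running mean of arm $a$ |
| $\Delta_a$, $\Delta$ | Gap of arm $a$ and smallest positive gap |
| $T_a(n)$, $R_n$ | Pulls of arm $a$ and regret after $n$ rounds |
| $\psi$, $\log^{[s]}$ | Generalized logarithm and $s$-th iterate of the logarithm |
| $F_s$, $\rho$ | Scale and its range (Definition 1) |
| $c$, $W$ | Cost and virtual energy (Definition 2) |
| $\sigma(u,v)$ | Profile of a policy (Definition 4) |
| $I$ | Smallest level of an edge in Algorithm 2 |
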